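\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Hs}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\wh}{\widehat}

\title{Causally interpretable meta-analysis with error-prone covariates:\\ exact conditions for root-$n$ estimation in a target population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented weighting estimator of Dahabreh et al.\ (2023) transports a potential outcome mean from several randomized trials to a target population. Its double robustness and asymptotic normality were established for covariates recorded without error. We extend that theorem to covariates recorded with additive errors whose known laws may differ across the trials and the target sample, and we determine when root-$n$ estimation remains possible. Let the outcome regression and the transport weight have Sobolev smoothness $\alpha$ and $\beta$ in $d$ dimensions. Let $\kappa$ be the largest order of polynomial decay of the error characteristic functions among the trials, and $\gamma>0$ the largest order among all sources. Root-$n$ estimation is possible if and only if
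\[
\alpha\ge\gamma,\qquad \beta\ge\kappa,\qquad \alpha+\beta\ge d/2+\gamma+\kappa .
\]
The covariate densities need not be smooth. When the last inequality is strict, an estimator that does not depend on $\alpha$ or $\beta$ is asymptotically normal; under a further positivity condition, a modification of it is efficient. We also obtain the minimax rate, up to constants, whenever $\alpha+\beta>d/2$, and the minimax rate under normal errors.
\end{abstract}

\section{Introduction}

Using a collection of trials to learn about a target population requires adjustment for the baseline characteristics on which the populations differ. These characteristics are seldom recorded in the same way everywhere. Each trial has its own instruments, and the target sample often comes from routine records. Populations that are exchangeable given the true covariates need not be exchangeable given the recorded ones, so an analysis that ignores the errors is in general inconsistent.

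Dahabreh et al.\ (2023, Theorem 5) showed that, with exactly recorded covariates, an augmented weighting estimator is doubly robust. It is asymptotically normal and efficient when the product of two nuisance errors is $o_P(n^{-1/2})$. They listed measurement error that differs between the trials and the target sample as a problem for future work. For exact covariates, higher-order influence functions relax the product condition (Robins et al., 2008; Zeng et al., 2023). For the closely related missing-data functional, total smoothness above $d/2$ suffices without any smoothness of the covariate density (Liu et al., 2017), and total smoothness below $d/2$ does not (Robins et al., 2009). For error-prone covariates, McCaffrey et al.\ (2013) and Lockwood and McCaffrey (2016) developed corrected weights. Kormos and van der Vaart (2026) studied rate double robustness for data passed through an invertible privacy mechanism. Minimax theory under convolution is available for linear and quadratic functionals of one density (Butucea, 2007; Butucea and Comte, 2009). The transported mean is harder, because it involves division by an unobserved density that may have no smoothness. We know of no earlier necessary and sufficient condition for estimating it at the root-$n$ rate under measurement error.

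In this paper we first extend the asymptotic representation of Dahabreh et al.\ (2023) to error-prone covariates. We then construct nuisance estimators for which the remainder can be much smaller than the product of their errors, and derive asymptotic normality and efficiency. Finally, we prove matching lower bounds. These show that our smoothness requirements for root-$n$ estimation cannot be weakened, and that error in a trial is more costly than the same error in the target sample.

\section{Data, sampling scheme, and causal estimands}

Let $S\in\{1,\ldots,m\}$ index the trials, let $S=0$ denote the target sample, and put $R=I(S\neq0)$. The number $m$ is fixed. Write $X$ for the true covariates, $A$ for treatment, which takes finitely many values, and $Y$ for the outcome. Treatment and outcome are not needed when $S=0$, and there we set $A=\emptyset$ and $Y=0$. We observe $n$ independent copies of $O=(W,S,A,Y)$, where $W$ is the recorded version of $X$. As in Dahabreh et al.\ (2023), probabilities refer to the law $P$ of the combined sample.

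Fix a treatment $a$. The estimand is $\E[Y^a\mid R=0]$, where $Y^a$ is the potential outcome; treatment effects are differences of two such means. Put $T=I(R=1,A=a)$ and $\pi=\Pr[R=0]$, and define
\[
\mu(dx)=\Pr[X\in dx,T=1],\qquad g(x)=\E[Y\mid X=x,T=1],\qquad w(x)=\frac{1-p(x)}{p(x)e_a(x)},
\]
where $p(x)=\Pr[R=1\mid X=x]$ and $e_a(x)=\Pr[A=a\mid X=x,R=1]$. We call $w$ the transport weight.

\section{Identification}

\subsection{Identifiability conditions}

\noindent\emph{B1. Transportability given the true covariates:} $Y=Y^a$ when $A=a$; $Y^a\indep R\mid X$; $Y^a\indep A\mid(X,R=1)$; $p>0$ in the target population; and $e_a>0$ in the pooled trial population.

\smallskip
Under B1 we have $\Pr[X\in dx,R=0]=w(x)\mu(dx)$, and Theorem 2 of Dahabreh et al.\ (2023) shows that $\E[Y^a\mid R=0]$ equals
\[
\psi=\E[g(X)\mid R=0]=\frac1\pi\int gw\,d\mu .
\]
The trials need to cover the target population only collectively.

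\medskip
\noindent\emph{B2. Source-specific additive error:} $W=X+U$ in $\mathbb R^d$, where $U\indep(X,A,Y)\mid S$ and the law of $U$ given $S=s$ is known for each $s$.

\medskip
\noindent\emph{B3. Order of the errors:} there are $c>0$ and $\gamma_0,\ldots,\gamma_m\ge0$ such that $\varphi_s(t)=\E[e^{it^\top U}\mid S=s]$ satisfies $|\varphi_s(t)|\ge c(1+|t|)^{-\gamma_s}$ for all $t$ and $s$.

\smallskip
An exactly measured source has $U=0$ and $\gamma_s=0$. Independent Laplace errors in $d'$ of the covariates give $\gamma_s=2d'$. Throughout,
\[
\kappa=\max_{1\le s\le m}\gamma_s,\qquad \gamma=\max(\gamma_0,\kappa).
\]
Because $\varphi_s$ has no zeros, the law of $O$ determines that of $(X,S,A,Y)$. Hence B1 through B3 identify $\psi$.

\subsection{Implications of the conditions}

Call $\T_sf$ a \emph{correction} of a function $f$ for source $s$ if $\E[\T_sf(W)\mid X,S=s]=f(X)$. This is the corrected-score device of Stefanski (1989) and Nakamura (1990). For candidate functions $g'$ and $w'$, define
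\begin{equation}\label{eq:H}
H(g',w')=I(R=0)\,\T_0g'(W)+T\big\{Y\,\T_Sw'(W)-\T_S(g'w')(W)\big\}.
\end{equation}
Suppose that its three terms are integrable and that $g,w,g',w'\in L_2(\mu)$. By B2, the conditional mean of \eqref{eq:H} given $(X,S,A,Y)$ is $I(R=0)g'(X)+Tw'(X)\{Y-g'(X)\}$. Therefore
\begin{equation}\label{eq:mixed}
\E[H(g',w')]=\pi\psi-\int(g'-g)(w'-w)\,d\mu .
\end{equation}

\section{Remarks on the statistical model}\label{sec:model}

Let $\X=[0,1]^d$. For $t\ge0$, let $\Hs^t$ be the space of restrictions to $\X$ of functions in the $L_2$-Sobolev space of order $t$ on $\mathbb R^d$, with the quotient norm $\|\cdot\|_{(t)}$. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $\|\cdot\|_P$ for the $L_2(P)$ norm, and $|\cdot|$ for the Euclidean norm.

For $\alpha,\beta\ge0$ and a sufficiently large constant $L$, the model $\mathcal P(\alpha,\beta)$ consists of the laws satisfying B1 and B2, with the given error laws, for which:
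\begin{enumerate}
\item[(i)] $X$ takes values in $\X$ and has a density at most $L$, and $\mu$ has a density at least $1/L$ on $\X$;
\item[(ii)] $\pi\ge1/L$ and $|Y|\le1$;
\item[(iii)] $\|g\|_{(\alpha)}\le L$ and $\|w\|_{(\beta)}\le L$.
\end{enumerate}
Thus $|g|\le1$ and $0\le w\le L^2$. No covariate density is required to be smooth, or even continuous.

Let $\mathcal E$ be Stein's extension operator from $\X$ to $\mathbb R^d$ (see Appendix B), and let $\mathcal Ff(t)=\int e^{-it^\top x}f(x)\,dx$. In this model we use the deconvolution formula (Stefanski and Carroll, 1990)
\begin{equation}\label{eq:T}
\T_sf=\mathcal F^{-1}\big\{\mathcal F(\mathcal Ef)/\varphi_s\big\},\qquad f\in\Hs^{\gamma_s}.
\end{equation}
This function is real and square integrable. Averaging its translates over $U$ multiplies its Fourier transform by $\varphi_s$, so it is a correction of $f$.

Condition B3 only limits how severe the errors are. For lower bounds we need them to be as severe as stated. For a function $u$ that vanishes outside $\X$, put
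\[
\mathcal K_su(x)=\E[u(x-U)\mid S=s],\qquad \rho_s=\mathcal K_s1_\X,\qquad \mathcal I_s(u)=\int_{\rho_s>0}\frac{(\mathcal K_su)^2}{\rho_s}.
\]
The quantity $\mathcal I_s(u)$ measures how visible a perturbation $u$ of the uniform density is after the error has been added. When $1/(2h)$ is an integer, divide $\X'=[1/4,3/4]^d$ into $J=(2h)^{-d}$ cubes of side $h$ with lower corners $x_k$. For $v\in\mathbb R^J$, put $u_v(x)=\sum_kv_k\chi\{(x-x_k)/h\}$.

\medskip
\noindent\emph{B4. The orders are attained:} for some nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$ and $\int\chi=0$, and some $C$, we have $\mathcal I_s(u_v)\le Ch^{d+2\gamma_s}|v|^2$ for all $h$, $v$, and $s$.

\smallskip
Appendix E verifies B4 when each source has no error, or independent Laplace errors in some of the covariates, or a bounded error with $|\varphi_s(t)|\asymp(1+|t|)^{-\gamma_s}$. Errors of the last kind exist for every $\gamma_s>0$.

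\section{Estimation and inference}

\subsection{Proposed estimator}

Split the sample into a fixed number $F$ of folds of equal size, discarding fewer than $F$ observations if necessary. Let $\PP_j$ denote the average over fold $j$, and let $\wh g_j$ and $\wh w_j$ be computed from the other folds (Chernozhukov et al., 2018). With $\wh\pi$ the sample proportion of $R=0$, the estimator is
\begin{equation}\label{eq:est}
\wh\psi=\frac1{F\wh\pi}\sum_{j=1}^F\PP_jH(\wh g_j,\wh w_j),
\end{equation}
and $\wh\psi=0$ if $\wh\pi=0$. Write $\Psi(g',w')=\{H(g',w')-\psi I(R=0)\}/\pi$, and let $\mathbb G_n$ be the empirical process of the whole sample. The first result allows arbitrary nuisance estimators and does not use the model of Section \ref{sec:model}.

\begin{theorem}[Double robustness with error-prone covariates]\label{thm:dr}
Assume B1 and B2. Suppose that $(\wh g_j,\wh w_j)$ and a fixed pair $(g^*,w^*)$ satisfy the integrability conditions for \eqref{eq:mixed}, that $\|H(g^*,w^*)\|_P<\infty$, and that $\|H(\wh g_j,\wh w_j)-H(g^*,w^*)\|_P=o_P(1)$ for every $j$. If $g^*=g$ or $w^*=w$, then $\wh\psi\to\psi$ in probability and
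\begin{gather*}
\sqrt n(\wh\psi-\psi)=\mathbb G_n\Psi(g^*,w^*)+\mathit{Rem}+o_P(1),\\
\mathit{Rem}=-\frac{\sqrt n}{F\wh\pi}\sum_{j=1}^F\int(\wh g_j-g)(\wh w_j-w)\,d\mu .
\end{gather*}
\end{theorem}

The proof is in Appendix A. When $U=0$ we may take $\T_sf=f$, and the Cauchy--Schwarz inequality gives the cross-fitted, in-probability form of Theorem 5 of Dahabreh et al.\ (2023). The term $-\psi I(R=0)/\pi$, which also appears in their influence function, accounts for the estimation of $\pi$.

The Cauchy--Schwarz step is wasteful. Suppose that $\alpha=\beta$, $\kappa=\gamma$, and both nuisance functions are estimated at the usual deconvolution rate $n^{-\alpha/(2\alpha+2\gamma+d)}$ (Fan, 1991). The product of the errors is then $o(n^{-1/2})$ only if $\alpha>\gamma+d/2$. The next construction needs $\alpha>\gamma+d/4$.

\subsection{Estimating the nuisance functions}\label{sec:nuis}

Let $\mathcal V$ be the space of tensor-product splines on $\X$ of degree $r$, with simple knots at spacing $h$, where $1/h$ is an integer. Its dimension is $K\asymp h^{-d}$. Let $b$ be the vector of B-splines multiplied by $h^{-d/2}$, and put
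\[
G=\int bb^\top d\mu,\qquad y=\int bg\,d\mu,\qquad z=\int bw\,d\mu .
\]
Applying \eqref{eq:T} entrywise, each fold $l$ supplies the unbiased estimates
\[
\wh G_l=\PP_l\{T\,\T_S(bb^\top)(W)\},\qquad \wh y_l=\PP_l\{TY\,\T_Sb(W)\},\qquad \wh z_l=\PP_l\{I(R=0)\T_0b(W)\}.
\]
Take $F=2M+3$. For a given evaluation fold, relabel the other folds $0,\ldots,2M+1$. Let $\Omega$ be the Moore--Penrose inverse of $\wh G_0$. Starting from $\theta_0=\omega_0=0$, compute
\begin{equation}\label{eq:iter}
\theta_l=\theta_{l-1}+\Omega(\wh y_l-\wh G_l\theta_{l-1}),\qquad
\omega_l=\omega_{l-1}+\Omega(\wh z_{M+l}-\wh G_{M+l}\omega_{l-1})
\end{equation}
for $l=1,\ldots,M$, and set $\wh g=\theta_M^\top b$ and $\wh w=\omega_M^\top b$. Fold $2M+1$ is reserved for Section \ref{sec:inf}.

Fitting two undersmoothed nuisance functions on separate folds is due to Newey and Robins (2018); see also McClean et al.\ (2024). The recursion is classical iterative refinement with fresh data at each step. It plays the role of the Neumann series in Liu et al.\ (2017). Given fold $0$, it makes the two estimation errors independent and nearly centered, so that they largely cancel in $\mathit{Rem}$.

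We take $r$ and $M$ fixed, let $h\to0$, and require that, for some $\eta>0$,
\begin{equation}\label{eq:tune}
r>\max(\alpha,\beta,\gamma+d/2),\qquad h^{-d-2\kappa}=O(n^{1-4\eta}),\qquad M\ge1/(2\eta).
\end{equation}

\subsection{Inference}\label{sec:inf}

Corrections need not be unique, and the choice affects the variance. Define
\begin{align*}
\mathcal N&=\{e(O)\in L_2(P):\E[e\mid X,S,A,Y]=0\},\\
\mathcal N_s&=\{v\in L_2(\rho_s):\E[v(x+U)\mid S=s]=0\text{ for almost every }x\in\X\}.
\end{align*}
The spaces $\mathcal N_s$ are known. List as $e_1,e_2,\ldots$ the functions $I(S=s,A=a')Y^kv(W)$, where $s$ and $a'$ take all their values, $k=0,1,\ldots$, and $v$ ranges over a fixed countable dense subset of $\mathcal N_s$. All of them lie in $\mathcal N$. On fold $2M+1$, regress $H(\wh g,\wh w)$ on $e_1,\ldots,e_N$, minimizing the mean squared residual plus $1/N$ times the squared norm of the coefficients. Let $\wh\psi_{\rm eff}$ be \eqref{eq:est} with the fitted function subtracted from $H(\wh g,\wh w)$ on each evaluation fold.

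\begin{theorem}[Asymptotic normality and efficiency]\label{thm:clt}
Assume B3, and let $P\in\mathcal P(\alpha,\beta)$ with
\[
\alpha\ge\gamma,\qquad\beta\ge\kappa,\qquad\alpha+\beta>d/2+\gamma+\kappa .
\]
Use \eqref{eq:iter} with tuning parameters that satisfy \eqref{eq:tune}, $nh^{2(\alpha+\beta)}\to0$, and $nh^{d+2\gamma+2\kappa}\to\infty$. Put $\Psi=\Psi(g,w)$.
\begin{enumerate}
\item We have $\sqrt n(\wh\psi-\psi)=\mathbb G_n\Psi+o_P(1)$, and $\E[\Psi^2]$ is finite. This variance is consistently estimated by
\[
\wh V=\frac1{F\wh\pi^2}\sum_{j=1}^F\PP_j\{H(\wh g_j,\wh w_j)-\wh\psi I(R=0)\}^2 .
\]
\item Suppose also that, for almost every value of $(S,A,Y)$, the conditional law of $X$ has a density that is bounded and bounded away from zero on $\X$. If $N\to\infty$ slowly enough, at a rate that does not depend on $P$, then $\sqrt n(\wh\psi_{\rm eff}-\psi)=\mathbb G_n\Psi_{\rm eff}+o_P(1)$. Here $\Psi_{\rm eff}$ is $\Psi$ minus its projection on $\mathcal N$. It is the efficient influence function when the law of $(X,S,A,Y)$ is unrestricted.
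\end{enumerate}
\end{theorem}

The proof is in Appendix C. When $\E[\Psi^2]>0$, part 1 justifies Wald intervals with standard error $(\wh V/n)^{1/2}$.

If $\gamma>0$, the tuning requires no knowledge of $\alpha$ or $\beta$. Take
\[
r>d/2+2\gamma+1,\qquad 1/h=\big\lceil(n/\log n)^{1/(d+2\gamma+2\kappa)}\big\rceil,\qquad M\ge(d+2\gamma+2\kappa)/\gamma .
\]
Replacing $\alpha$ and $\beta$ by their minima with $r-1$ preserves the three inequalities of the theorem. All the tuning conditions then hold, with $\eta=\gamma/(2d+4\gamma+4\kappa)$.

\section{Optimality}

Define
\begin{equation}\label{eq:D}
D=\max\big\{2(\alpha+\beta),\ \ 2(\beta+\gamma),\ \ 2(\alpha+\kappa),\ \ \alpha+\beta+\gamma+\kappa+d/2\big\}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $\alpha,\beta\ge0$.
\begin{enumerate}
\item Assume B3 and $D>d+2\kappa$; the latter holds whenever $\alpha+\beta>d/2$. Take $1/h=\lceil n^{1/D}\rceil$ and $r,M$ as in \eqref{eq:tune}, and let $\overline\psi$ be $\wh\psi$ truncated to $[-1,1]$. Then
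\[
\sup_{P\in\mathcal P(\alpha,\beta)}\E[(\overline\psi-\psi)^2]\le Cn^{-2(\alpha+\beta)/D}.
\]
\item Assume B4. There is $c>0$ such that, for all large $n$, every estimator $\widetilde\psi$ satisfies
\[
\sup_{P\in\mathcal P(\alpha,\beta)}\Pr\big[|\widetilde\psi-\psi|\ge cn^{-(\alpha+\beta)/D}\big]\ge1/4 .
\]
This remains true if the randomization probabilities are known and $Y\indep S\mid(X,A,R=1)$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices C and D.

\begin{corollary}[Exact condition for root-$n$ estimation]\label{cor:iff}
Assume B3, B4, and $\gamma>0$. An estimator that is root-$n$ consistent uniformly over $\mathcal P(\alpha,\beta)$ exists if and only if $\alpha\ge\gamma$, $\beta\ge\kappa$, and $\alpha+\beta\ge d/2+\gamma+\kappa$.
\end{corollary}

Indeed, the three inequalities say that $D=2(\alpha+\beta)$. In that case $D\ge d+2\gamma+2\kappa>d+2\kappa$, so part 1 applies. Otherwise, part 2 excludes the root-$n$ rate.

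The trials and the target sample enter the condition differently. If only the target sample has errors, we need $\alpha\ge\gamma$ and $\alpha+\beta\ge d/2+\gamma$. A sufficiently smooth outcome regression then makes up for an arbitrary bounded weight. If errors of the same order occur in a trial, we need $\min(\alpha,\beta)\ge\gamma$ and $\alpha+\beta\ge d/2+2\gamma$. The additional total smoothness doubles, and neither nuisance function can fully compensate for the other. For $d=1$, $\alpha=\beta$, and $\kappa=\gamma$, the threshold is $\gamma+1/4$, the value found by Butucea (2007) for the integrated squared density.

Normal errors violate B3. The two smoothness indices still add, but the rate is logarithmic.

\begin{theorem}[Normal errors]\label{thm:normal}
Let $\alpha+\beta>0$, and suppose that $\E[e^{c|U|}\mid S=s]<\infty$ for some $c>0$ and all $s$. Suppose that, in at least one source, $U$ is the sum of a nondegenerate centered normal error in the first covariate and an independent random vector. Then
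\[
\inf_{\widetilde\psi}\sup_{P\in\mathcal P(\alpha,\beta)}\big\{\E[(\widetilde\psi-\psi)^2]\big\}^{1/2}\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\alpha+\beta}.
\]
\end{theorem}

The proof is in Appendix F.

\section{Discussion}

We have shown that doubly robust, asymptotically normal, and efficient estimation of a transported mean does not require the true covariates to be observed in any source. Corollary \ref{cor:iff} gives the smoothness that measurement error costs. With no errors, Theorem \ref{thm:clt} reduces to the condition $\alpha+\beta>d/2$ familiar from Liu et al.\ (2017), and we claim no improvement in that case.

Several questions remain. We assumed that the error laws are known and did not study the effect of estimating them. We have not determined the minimax rate when $D\le d+2\kappa$; for $\gamma>0$, this range lies entirely in the region where root-$n$ estimation is impossible. When the trials have errors of different orders, our lower bound lets the worst-measured trials be the only ones that cover part of the target population. Faster rates may be available if a better-measured trial is known to cover all of it. The restriction $Y\indep S\mid(X,A,R=1)$ does not improve the minimax rate, but it may allow a smaller variance than that of $\Psi_{\rm eff}$. Finally, our results are asymptotic, and we have not examined the estimators numerically.

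\appendix

\section{Proof of Theorem \ref{thm:dr}}

Write $\wh H_j=H(\wh g_j,\wh w_j)$, $H^*=H(g^*,w^*)$, and $B_j=\int(\wh g_j-g)(\wh w_j-w)\,d\mu$. Let $Pf$ denote integration over a new observation. By \eqref{eq:mixed}, when $\wh\pi>0$,
\begin{equation}\label{eq:dec}
\wh\psi-\psi=\frac1{F\wh\pi}\sum_{j=1}^F\Big[(\PP_j-P)\{\wh H_j-\psi I(R=0)\}-B_j\Big].
\end{equation}
Given the other folds, $(\PP_j-P)(\wh H_j-H^*)$ has mean zero and variance at most $F\|\wh H_j-H^*\|_P^2/n$. It is therefore $o_P(n^{-1/2})$. Since $\wh\pi\to\pi$, the representation follows. If $g^*=g$ or $w^*=w$, then $PH^*=\pi\psi$. Hence $|B_j|=|P(\wh H_j-H^*)|=o_P(1)$, which gives consistency. \qed

\section{Properties of the nuisance estimators}

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $h$, or $P\in\mathcal P(\alpha,\beta)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum; it bounds the spectral norm of a symmetric matrix. We use three standard facts.

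\begin{enumerate}
\item[(F1)] One linear extension operator $\mathcal E$ from the cube to $\mathbb R^d$ is bounded on $L_\infty$ and on all Sobolev spaces of nonnegative integer order (Stein, 1970, Chapter VI). Consequently it is bounded on every $\Hs^t$, and these spaces form an interpolation scale. In particular, $\|f\|_{(t)}\lesssim\|f\|^{1-t/r}\|f\|_{(r)}^{t/r}$ for $0\le t\le r$.
\item[(F2)] For $t\ge0$, $\|f_1f_2\|_{(t)}\lesssim\|f_1\|_\infty\|f_2\|_{(t)}+\|f_2\|_\infty\|f_1\|_{(t)}$. This is the usual product inequality on $\mathbb R^d$ (Bahouri et al., 2011, Chapter 2), transferred by (F1).
\item[(F3)] We have $\|v^\top b\|\asymp|v|$ and $\|v^\top b\|_\infty\lesssim\sqrt K|v|_\infty$. Each $b_k$ has support of volume $O(h^d)$, and $b_kb_l=0$ if the multi-indices satisfy $|k-l|_\infty>r$. For $f\in\Hs^r$, the local quasi-interpolant $f_h\in\mathcal V$ satisfies $h^{-r}\|f-f_h\|+\|f_h\|_{(r)}\lesssim\|f\|_{(r)}$ (Schumaker, 2007, Chapters 12 and 13).
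\end{enumerate}

Let $\Pi$ be the $L_2(\mu)$ projection on $\mathcal V$. Let $\mathcal V'$ consist of the functions in $\Hs^r$ that are polynomials of coordinate degree at most $2r$ on each mesh cube. It contains $\mathcal V$ and all products of two members of $\mathcal V$.

\begin{lemma}\label{lem:an}
Assume B3 and $r>\gamma+d/2$.
\begin{enumerate}
\item[(a)] For $f\in\Hs^{\gamma_s}$, $\|I(S=s)\T_sf(W)\|_P\lesssim\|f\|_{(\gamma_s)}$.
\item[(b)] For $f\in\mathcal V'$ and $0\le t\le r$, $\|f\|_{(t)}\lesssim h^{-t}\|f\|$ and $\|\T_sf\|_\infty\lesssim h^{-\gamma_s-d/2}\|f\|$.
\item[(c)] The eigenvalues of $G$ are bounded above and away from zero, $\|G^{-1}\|_\infty\lesssim1$, and $\|\Pi f\|_\infty\lesssim\|f\|_\infty$.
\item[(d)] For $t,t'\in[0,r]$, $\|f-\Pi f\|\lesssim h^t\|f\|_{(t)}$ and $\|\Pi f\|_{(t')}\lesssim(1+h^{t-t'})\|f\|_{(t)}$. If $t<r$ and $f\in\Hs^t$, then $\|f-\Pi f\|_{(t)}\to0$ as $h\to0$.
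\end{enumerate}
\end{lemma}

\begin{proof}
(a) The measure $\Pr[W\in\cdot\,,S=s]$ has density at most $L$. Apply Plancherel's identity, B3, and (F1).

(b) For $t=r$, the first bound follows by rescaling each mesh cube and using equivalence of norms on polynomials. Fact (F1) gives the other values of $t$. By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\|\T_sf\|_\infty\lesssim\big(\|f\|+h^r\|f\|_{(r)}\big)\Big\{\int\frac{(1+|t|)^{2\gamma_s}}{(1+h|t|)^{2r}}\,dt\Big\}^{1/2}\lesssim h^{-\gamma_s-d/2}\|f\|.
\]

(c) By (F3) and the bounds on the density of $\mu$, the spectrum of $G$ lies in a fixed interval $[c,C]$ with $c>0$. Following Demko et al.\ (1984), we use the band structure. In $G^{-1}=C^{-1}\sum_{j\ge0}(I-G/C)^j$, the $j$th power has at most $(2jr+1)^d$ nonzero entries per row, each at most $(1-c/C)^j$ in absolute value. Hence $\|G^{-1}\|_\infty\lesssim1$. The last claim follows from (F3) and $|\int bf\,d\mu|_\infty\lesssim K^{-1/2}\|f\|_\infty$.

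(d) The operator $\Pi$ is bounded on $\Hs^0$. For $f\in\Hs^r$, write $\Pi f=f_h+\Pi(f-f_h)$. Then (F3) and (b) give $\|f-\Pi f\|\lesssim h^r\|f\|_{(r)}$ and $\|\Pi f\|_{(r)}\lesssim\|f\|_{(r)}$. Interpolation gives the first bound and shows that $\Pi$ is uniformly bounded on each $\Hs^t$. This settles $t'\le t$. For $t'>t$, interpolate between $\Pi:\Hs^0\to\Hs^{t'}$, of norm $O(h^{-t'})$, and $\Pi:\Hs^{t'}\to\Hs^{t'}$. Finally, convergence holds for $f\in\Hs^r$ by (F1), and extends to $\Hs^t$ by density and uniform boundedness.
\end{proof}

Fix an evaluation fold. Let $\E_0$ denote expectation given the corresponding fold $0$, and put $v_n=n^{-1/2}h^{-d/2-\gamma-\kappa}$.

\begin{lemma}\label{lem:nuis}
Assume B3 and \eqref{eq:tune}. For all large $n$, there is an event determined by fold $0$, of probability at least $1-1/n$, on which
\begin{align}
\E_0\Big\{\int(\wh g-g)(\wh w-w)\,d\mu\Big\}^2&\lesssim h^{2(\alpha+\beta)}+v_n^2/n,\label{eq:n1}\\
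\E_0\|H(\wh g,\wh w)-H(\Pi g,\Pi w)\|_P^2&\lesssim v_n^2.\label{eq:n2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Put $\delta=h^{-\kappa}\sqrt{K/n}\,\log n$ and $\delta_0=h^{-\gamma}\sqrt{K/n}\,\log n$. By \eqref{eq:tune}, $K\le n$ and $\delta=o(n^{-\eta})$. Let $f$ be one of the $O(K)$ nonzero functions $b_kb_l$ or $\sqrt Kb_k$. Then $f\in\mathcal V'$ and $\|f\|\lesssim\sqrt K$. By Lemma \ref{lem:an}(a,b), $I(S=s)\T_sf(W)$ has second moment $O(h^{-2\gamma_s}K)$ and is bounded by $O(h^{-\gamma_s}K)$. Each row of $\wh G_l-G$ has a bounded number of nonzero entries. Bernstein's inequality and a union bound therefore give
\begin{equation}\label{eq:conc}
\E\|\wh G_l-G\|_\infty^2+K\E|\wh y_l-y|_\infty^2\lesssim\delta^2,\qquad K\E|\wh z_l-z|_\infty^2\lesssim\delta_0^2,
\end{equation}
and $\|\wh G_0-G\|_\infty\lesssim\delta$ with probability at least $1-1/n$. We work on this event. By Lemma \ref{lem:an}(c), $\wh G_0$ is invertible and $\|\Omega\|_\infty\lesssim1$. The matrix $\Delta=I-\Omega G=\Omega(\wh G_0-G)$ has spectral norm at most $n^{-\eta}$.

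\emph{Step 2: supremum norms.} By \eqref{eq:iter},
\[
|\theta_l|_\infty\lesssim(1+\|\wh G_l\|_\infty)|\theta_{l-1}|_\infty+|\wh y_l|_\infty,
\]
and $\wh G_l$ is independent of $\theta_{l-1}$. Also $\|G\|_\infty+\sqrt K(|y|_\infty+|z|_\infty)\lesssim1$. Apply \eqref{eq:conc} for the fixed number $M$ of steps, and argue likewise for $\omega_l$. With (F3), this gives
\begin{equation}\label{eq:sup}
\E_0\|\theta_l^\top b\|_\infty^2\lesssim1,\qquad\E_0\|\omega_l^\top b\|_\infty^2\lesssim1+\delta_0^2 .
\end{equation}

\emph{Step 3: errors in a fixed direction.} Let $\theta=G^{-1}y$ and $\omega=G^{-1}z$, so that $\Pi g=\theta^\top b$ and $\Pi w=\omega^\top b$. With $\xi_l=(\wh y_l-y)-(\wh G_l-G)\theta_{l-1}$, the recursion reads $\theta_l-\theta=\Delta(\theta_{l-1}-\theta)+\Omega\xi_l$. Hence
\[
\theta_M-\theta=-\Delta^M\theta+\sum_{l=1}^M\Delta^{M-l}\Omega\xi_l .
\]
The first term has norm $O(n^{-\eta M})=O(n^{-1/2})$. Given the earlier folds, $v^\top\xi_l$ is a centered average of independent copies of
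\[
TY\,\T_S(v^\top b)(W)-T\,\T_S\{(v^\top b)(\theta_{l-1}^\top b)\}(W).
\]
By Lemma \ref{lem:an}(a,b), its conditional variance is at most a constant times $n^{-1}h^{-2\kappa}|v|^2(1+\|\theta_{l-1}^\top b\|_\infty^2)$. By \eqref{eq:sup}, the expectation of this bound is $O(n^{-1}h^{-2\kappa}|v|^2)$. The same argument for $\omega_l$ gives a constant times
\[
n^{-1}|v|^2\{h^{-2\gamma_0}+h^{-2\kappa}(1+\delta_0^2)\}\lesssim n^{-1}h^{-2\gamma}|v|^2,
\]
because $h^{-\kappa}\delta_0=h^{-\gamma}\delta$. Thus the second-moment matrices $\Sigma_g=\E_0[(\theta_M-\theta)(\theta_M-\theta)^\top]$ and $\Sigma_w=\E_0[(\omega_M-\omega)(\omega_M-\omega)^\top]$ satisfy
\begin{equation}\label{eq:cov}
\|\Sigma_g\|_{\rm op}\lesssim h^{-2\kappa}/n,\qquad\|\Sigma_w\|_{\rm op}\lesssim h^{-2\gamma}/n .
\end{equation}

\emph{Step 4: conclusion.} By orthogonality,
\[
\int(\wh g-g)(\wh w-w)\,d\mu=\int(g-\Pi g)(w-\Pi w)\,d\mu+(\theta_M-\theta)^\top G(\omega_M-\omega).
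\]
The first term is $O(h^{\alpha+\beta})$ by Lemma \ref{lem:an}(d). Given fold $0$, the vectors $\theta_M$ and $\omega_M$ are independent. The second term therefore has second moment $\operatorname{tr}(\Sigma_gG\Sigma_wG)\lesssim Kh^{-2\kappa-2\gamma}/n^2$. This proves \eqref{eq:n1}.

Next, write $\wh g\wh w-\Pi g\,\Pi w=\wh g(\wh w-\Pi w)+(\wh g-\Pi g)\Pi w$. Lemma \ref{lem:an}(a--c) gives
\[
\|H(\wh g,\wh w)-H(\Pi g,\Pi w)\|_P\lesssim h^{-\gamma}|\theta_M-\theta|+h^{-\kappa}(1+\|\wh g\|_\infty)|\omega_M-\omega| .
\]
Conditional independence, \eqref{eq:sup}, and \eqref{eq:cov} now give \eqref{eq:n2}.
\end{proof}

\section{Proofs of Theorem \ref{thm:clt} and the upper bound}

\subsection*{Theorem \ref{thm:rate}, part 1}

Since $D>d+2\kappa$, the chosen $h$ satisfies \eqref{eq:tune} for some $\eta>0$. By Lemma \ref{lem:an} and (F2),
\[
\|H(\Pi g,\Pi w)\|_P\lesssim\|\Pi g\|_{(\gamma)}+\|\Pi w\|_{(\kappa)}\lesssim1+h^{\alpha-\gamma}+h^{\beta-\kappa}.
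\]
With probability $1-O(1/n)$, we have $\wh\pi\ge\pi/2$ and all $F$ events of Lemma \ref{lem:nuis} occur. The complement contributes $O(1/n)$ to the risk, because $|\overline\psi-\psi|\le2$. Bound each summand of \eqref{eq:dec} on its own event, using Lemma \ref{lem:nuis} and the conditional variance of $\PP_j$. This gives
\[
\{\E(\overline\psi-\psi)^2\}^{1/2}\lesssim h^{\alpha+\beta}+n^{-1/2}\big(1+h^{\alpha-\gamma}+h^{\beta-\kappa}\big)+n^{-1}h^{-d/2-\gamma-\kappa}.
\]
We have $n^{-1}\asymp h^D$. The four entries of \eqref{eq:D} ensure, in order, that the last four terms are $O(h^{\alpha+\beta})$. \qed

\subsection*{Theorem \ref{thm:clt}, part 1}

By (F2), $gw\in\Hs^\kappa$, so $\|H(g,w)\|_P<\infty$. By Lemma \ref{lem:an}(c,d), $\Pi g\to g$ in $\Hs^\gamma$ and $\Pi w\to w$ in $\Hs^\kappa$, with bounded supremum norms. We claim that $\Pi g\,\Pi w\to gw$ in $\Hs^\kappa$. Write
\[
\Pi g\,\Pi w-gw=(\Pi g-g)(\Pi w-w)+(\Pi g-g)w+g(\Pi w-w).
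\]
The first term tends to zero by (F2). For the second, fix $\epsilon>0$ and mollify $\mathcal Ew$ to obtain a smooth $w'$ with $\|w'\|_\infty\lesssim1$ and $\|w-w'\|_{(\kappa)}\le\epsilon$. By (F2), $\|(\Pi g-g)(w-w')\|_{(\kappa)}\lesssim\epsilon+o(1)$. Multiplication by $w'$ is bounded on $\Hs^\kappa$, so $(\Pi g-g)w'\to0$. The third term is treated in the same way, and the claim follows.

By Lemma \ref{lem:an}(a), $H(\Pi g,\Pi w)\to H(g,w)$ in $L_2(P)$. The conditions on $h$ give $v_n\to0$ and $h^{\alpha+\beta}=o(n^{-1/2})$. Lemma \ref{lem:nuis} therefore shows that Theorem \ref{thm:dr} applies with $(g^*,w^*)=(g,w)$ and $\mathit{Rem}=o_P(1)$. The conditional Markov inequality gives $\PP_j\{\wh H_j-H(g,w)\}^2=o_P(1)$. Consistency of $\wh V$ then follows from the law of large numbers. \qed

\subsection*{Theorem \ref{thm:clt}, part 2}

\emph{The efficient influence function.} The conditional mean of $\Psi$ given $(X,S,A,Y)$ is
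\[
\Psi^{\rm full}=\pi^{-1}\big[I(R=0)\{g(X)-\psi\}+Tw(X)\{Y-g(X)\}\big].
\]
This is the influence function of $\psi$ for exactly observed covariates (Dahabreh et al., 2023). A submodel with bounded score $\ell(X,S,A,Y)$ has observed-data score $\E[\ell\mid O]$. The derivative of $\psi$ along it is $\E[\Psi^{\rm full}\ell]=\E\{\Psi\E[\ell\mid O]\}$. A mean-zero function of $O$ is orthogonal to all these scores exactly when it lies in $\mathcal N$. Hence $\Psi_{\rm eff}$ is the efficient influence function.

\emph{The $e_j$ span a dense subspace of $\mathcal N$.} Let $e\in\mathcal N$ be orthogonal to every $e_j$. A finite signed measure on $[-1,1]$ is determined by its moments. Thus, almost surely, $\E[e\,v(W)\mid S,A,Y]=0$ for every $v$ in the chosen countable subset of $\mathcal N_S$. For almost every value of $(S,A,Y)$, the conditional density of $W$ lies between two positive multiples of $\rho_S$, and the corresponding section of $e$ belongs to $\mathcal N_S$. That section is orthogonal, in an equivalent inner product, to a dense subset of $\mathcal N_S$. It is therefore zero.

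\emph{The regression is consistent.} Let $\Lambda_Nf$ be the population ridge fit of $f$ on $e_1,\ldots,e_N$. The operator $\Lambda_N$ is a linear contraction on $L_2(P)$ with values in $\mathcal N$, and
\[
\|f-\Lambda_Nf\|_P^2\le\inf_{c\in\mathbb R^N}\Big\{\Big\|f-\sum_jc_je_j\Big\|_P^2+|c|^2/N\Big\}\longrightarrow\operatorname{dist}(f,\mathcal N)^2 .
\]
Hence $\Lambda_Nf$ converges to the projection of $f$ on $\mathcal N$.

The measure $\Pr[W\in\cdot\,,S=s]$ has density at most $L\rho_s$, so each $e_j^2$ is uniformly integrable over the model. Truncate the $e_j$ at $n^{1/8}$. Use variance bounds for the truncated parts and the Cauchy--Schwarz inequality for the rest. For fixed $N$, the empirical means of $e_je_k$ and $e_jf$ then have $L_1$ errors $o(1)$ and $o(1)\|f\|_P$, uniformly in $P$ and $f$. Both ridge matrices have inverses of norm at most $N$. Thus the expected $L_2(P)$ distance between the empirical fit and $\Lambda_Nf$ is at most $\epsilon_{N,n}\|f\|_P$, where $\epsilon_{N,n}$ does not depend on $P$ or $f$ and tends to zero for each $N$.

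Choose $N\to\infty$ with $\epsilon_{N,n}\to0$. Apply the bound conditionally to $f=H(\wh g,\wh w)$, which does not use fold $2M+1$ and converges to $H(g,w)$. The fitted function then converges in $L_2(P)$, in probability, to the projection of $H(g,w)$ on $\mathcal N$. It has mean exactly zero and does not use the evaluation fold, so the argument of Appendix A applies after it is subtracted. Since $I(R=0)$ is orthogonal to $\mathcal N$, the resulting influence function is $\Psi_{\rm eff}$. \qed

\section{Proof of the lower bound}

We perturb the two nuisance functions on many small cubes, as in Robins et al.\ (2009). Measurement error mixes observations from different cubes, so the likelihood does not factor over them. The following strong data-processing bound replaces that factorization. Its control of posterior means by relative entropy follows the entropic stability idea of Chen and Eldan (2022).

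\begin{lemma}\label{lem:info}
For $\sigma,\tau\in[-1,1]^J$, let $P_{\sigma,\tau}$ have density $1+\sigma^\top\zeta_1+\tau^\top\zeta_2$ with respect to a probability measure $P^\circ$. For $i=1,2$, suppose that $|v^\top\zeta_i|\le1/4$ for $v\in[-1,1]^J$, and that $\int(v^\top\zeta_i)^2dP^\circ\le\lambda_i|v|^2$ for $v\in\mathbb R^J$. Let $Q$ be the standard normal law conditioned on $[-1,1]^J$. Let $M_1$ be the marginal law of $n$ observations when $\sigma=\tau\sim Q$, and let $M_0$ be their marginal law when $\sigma$ and $\tau$ are independent with law $Q$. Then
\[
\KL(M_1\|M_0)\le64n^2J\lambda_1\lambda_2 .
\]
\end{lemma}

\begin{proof}
Given $(\sigma,\tau)$, let $Z$ and $Z'$ be independent samples of size $n$ from the densities $1+2\sigma^\top\zeta_1$ and $1+2\tau^\top\zeta_2$. Choosing $Z_i$ or $Z_i'$ by a fair coin produces a sample from $P_{\sigma,\tau}$. By data processing, $\KL(M_1\|M_0)$ is at most the mutual information $I(Z;Z')$ under $\sigma=\tau\sim Q$.

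For a prior $Q'$ on $\sigma$, let $\mathcal L(Q')$ be the marginal law of $Z$. We claim that
\begin{equation}\label{eq:sdpi}
\KL\{\mathcal L(Q')\|\mathcal L(Q)\}\le16n\lambda_1\KL(Q'\|Q).
\end{equation}
Let $Q_i$ and $Q_i'$ be the two posteriors given $Z_1,\ldots,Z_i$, with means $\bar\sigma_i$ and $\bar\sigma_i'$. The likelihood is a product of positive affine functions of $\sigma$. Thus the density of $Q_i$ is proportional to $e^{-|\sigma|^2/2}$ times a log-concave function. Every such law has covariance matrix at most the identity (Brascamp and Lieb, 1976). The exponential tilts of $Q_i$ have the same form, so
\[
\log\int e^{v^\top(\sigma-\bar\sigma_i)}\,dQ_i\le|v|^2/2 .
\]
The variational formula for relative entropy, with $v=\bar\sigma_i'-\bar\sigma_i$, gives $|\bar\sigma_i'-\bar\sigma_i|^2\le2\KL(Q_i'\|Q_i)$.

The two predictive densities of $Z_{i+1}$ are $1+2\bar\sigma_i'^\top\zeta_1$ and $1+2\bar\sigma_i^\top\zeta_1\ge1/2$. Their relative entropy is at most their chi-squared divergence, which is at most
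\[
8\lambda_1|\bar\sigma_i'-\bar\sigma_i|^2\le16\lambda_1\KL(Q_i'\|Q_i).
\]
By the chain rule, the mean of $\KL(Q_i'\|Q_i)$ under $\mathcal L(Q')$ is at most $\KL(Q'\|Q)$. Summing over $i=0,\ldots,n-1$ proves \eqref{eq:sdpi}.

Apply \eqref{eq:sdpi} with $Q'$ the law of $\sigma$ given $Z'$, and average over $Z'$. This gives $I(Z;Z')\le16n\lambda_1I(\sigma;Z')$. Comparing the conditional law of $Z'$ with $(P^\circ)^n$ gives $I(\sigma;Z')\le4n\lambda_2\E|\sigma|^2\le4n\lambda_2J$.
\end{proof}

\subsection*{Theorem \ref{thm:rate}, part 2}

\emph{A family of laws.} Use the functions $u_v$ of B4. Put $\epsilon_g=c_0h^\alpha$ and $\epsilon_w=c_0h^\beta$, where $c_0\le1/4$ is a small constant. Let $r^*=0$ if $\gamma_0\ge\kappa$, and $r^*=1$ otherwise. For $\sigma,\tau\in[-1,1]^J$, define densities on $\X$ by
\[
f_{r^*}=1+\epsilon_wu_\tau,\qquad f_{1-r^*}=1 .
\]
Let $\Pr[R=0]=1/2$, and let $X$ have density $f_R$ given $R$. Let $\mathcal S^*$ be the set of trials with $\gamma_s=\kappa$. When $R=1$, draw $S$ uniformly from $\mathcal S^*$ if $X\in\X'$, and uniformly from all trials otherwise. Every trial assigns $a$ with probability $1/2$ and divides the rest equally among the other treatments. Potential outcomes take values $\pm1$ and are independent of $(S,A)$ given $X$. The conditional mean of $Y^a$ is $g=\epsilon_gu_\sigma/f_1$, and the other potential outcomes have conditional mean zero.

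Then $\mu$ has density $f_1/4$, and $w=2f_0/f_1$. Derivatives of order $j\ge0$ of $g$ and $w-2$ are $O(c_0h^{\alpha-j})$ and $O(c_0h^{\beta-j})$, respectively. By (F1), all these laws belong to $\mathcal P(\alpha,\beta)$ when $c_0$ is small. They also satisfy the two additional restrictions in the theorem. Since $\int\chi=0$,
\begin{equation}\label{eq:sep}
\psi=\int gf_0=(-1)^{r^*}\epsilon_g\epsilon_wh^d\sum_{k=1}^J\sigma_k\tau_k\int\frac{\chi^2}{1+r^*\epsilon_w\tau_k\chi}.
\end{equation}
The integrals on the right are bounded above and away from zero.

Let $P^\circ$ be the law with $\sigma=\tau=0$. The likelihood ratio of $(X,U,S,A,Y)$ with respect to $P^\circ$ is
\[
1+\epsilon_gTYu_\sigma(X)+\epsilon_wI(R=r^*)u_\tau(X).
\]
Its conditional mean given $O$ has the form $1+\sigma^\top\zeta_1+\tau^\top\zeta_2$, with each perturbation at most $1/4$ in absolute value. The perturbations involve only the target sample and the trials in $\mathcal S^*$. In each arm of those sources, the density of $W$ under $P^\circ$ is at least a constant times $\rho_s$. Therefore B4 gives the hypotheses of Lemma \ref{lem:info} with
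\[
\lambda_1\lesssim c_0^2h^{d+2\alpha+2\kappa},\qquad\lambda_2\lesssim c_0^2h^{d+2\beta+2\gamma}.
\]

\emph{Four comparisons.} We choose a comparison according to which entry attains the maximum in \eqref{eq:D}. In the last three, take $1/h=2\lceil n^{1/D}\rceil$. Let $\mathbf 1$ be the vector of ones. For two fixed laws, we bound the relative entropy of the samples by $n$ times the chi-squared divergence.
\begin{enumerate}
\item If $D=2(\alpha+\beta)$, take $h=1/2$ and compare $(\sigma,\tau)=(0,\mathbf 1)$ with $(n^{-1/2}\mathbf 1,\mathbf 1)$. The relative entropy is $O(c_0^2)$, and the values of $\psi$ differ by order $n^{-1/2}$.
\item If $D=2(\beta+\gamma)$, compare $(\mathbf 1,0)$ with $(\mathbf 1,\mathbf 1)$. The relative entropy is $O(nJ\lambda_2)=O(c_0^2)$, and the values of $\psi$ differ by order $h^{\alpha+\beta}$.
\item If $D=2(\alpha+\kappa)$, compare $(0,\mathbf 1)$ with $(\mathbf 1,\mathbf 1)$. The relative entropy is $O(nJ\lambda_1)=O(c_0^2)$, and the separation is again of order $h^{\alpha+\beta}$.
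\item If $D=\alpha+\beta+\gamma+\kappa+d/2$, compare $M_0$ with $M_1$. By Lemma \ref{lem:info}, the relative entropy is $O(c_0^4n^2h^{2D})=O(c_0^4)$. By \eqref{eq:sep}, the prior mean of $\psi$ is zero under $M_0$ and has absolute value of order $h^{\alpha+\beta}$ under $M_1$. Both prior variances are $O(h^{2(\alpha+\beta)+d})$, so $\psi$ is within $o_P(h^{\alpha+\beta})$ of its prior mean.
\end{enumerate}
In each case, Pinsker's inequality makes the total variation distance at most $1/4$ for small $c_0$. The two error probabilities of any test then sum to at least $3/4$. Apply this to the test that selects the value, or prior mean, of $\psi$ closest to $\widetilde\psi$. Under some law in the family, $|\widetilde\psi-\psi|$ is at least a quarter of the separation with probability at least $3/8-o(1)$. The separation is of order $n^{-(\alpha+\beta)/D}$ in every case. \qed

\section{Examples satisfying condition B4}

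Fix an integer $q\ge\max(2,\gamma)$. Take $\chi=\partial_1^q\cdots\partial_d^q\chi_0$, where $\chi_0\in C_c^\infty((0,1)^d)$ is nonzero and scaled so that $|\chi|\le1$. By the Cauchy--Schwarz inequality, $(\mathcal K_su)^2\le\rho_s\mathcal K_s(u^2)$. Hence $\mathcal I_s(u)\le\|u\|^2$ for every error law, which settles the case $\gamma_s=0$.

\emph{Bounded errors.} By compactness, $\Pr[|U-x|_\infty<1/4\mid S=s]$ is bounded away from zero over $x$ in the support of $U$. Thus $\rho_s$ is bounded away from zero on the support of $\mathcal K_su_v$. If $|\varphi_s(t)|\lesssim(1+|t|)^{-\gamma_s}$, then $\mathcal I_s(u_v)^{1/2}$ is at most a constant times the Sobolev norm of $u_v$ of order $-\gamma_s$ on $\mathbb R^d$. We can write $u_v=h^q\partial_1^q\widetilde u$ with $\|\widetilde u\|\lesssim h^{d/2}|v|$. Interpolating between the orders $0$ and $-q$ gives B4.

For an example of any order $\gamma_s>0$, start with the density whose characteristic function is $(1+|t|^2)^{-\gamma_s/2}$. Multiply it by a nonzero, smooth, compactly supported, nonnegative function with nonnegative Fourier transform, and normalize.

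\emph{Laplace errors.} Suppose that the first $d'$ covariates have independent Laplace errors with scales $\varsigma_j$. Let $\mathcal C_j$ be convolution with the $j$th error, so that $\mathcal C_j\partial_j^2=\varsigma_j^{-2}(\mathcal C_j-I)$. Write $u_v=h^{2d'}\partial_1^2\cdots\partial_{d'}^2\widetilde u$, with $\widetilde u$ supported in $\X'$ and $\|\widetilde u\|\lesssim h^{d/2}|v|$. Then $\mathcal K_su_v$ is $h^{2d'}$ times a fixed linear combination of terms $\mathcal C\widetilde u$, where $\mathcal C$ is a product of some of the $\mathcal C_j$. Since $\mathcal C_j1_{[0,1]}\gtrsim1_{[0,1]}$, we have $\rho_s\gtrsim\mathcal C1_\X$. Thus $\int(\mathcal C\widetilde u)^2/\rho_s\lesssim\|\widetilde u\|^2$, which gives B4 with $\gamma_s=2d'$.

\section{Proof of Theorem \ref{thm:normal}}

Both bounds use moment methods familiar from the study of normal mixtures (Wu and Yang, 2020).

\emph{Upper bound.} Let $k=\lfloor\log n/(10\log\log n)\rfloor$. Let $b$ now be the orthonormal Legendre basis of the polynomials on $\X$ of total degree at most $k$, and define $G,y,z,\Pi$ accordingly. Polynomial approximation gives $\|f-\Pi f\|\lesssim k^{-t}\|f\|_{(t)}$ (Canuto and Quarteroni, 1982). Therefore
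\[
|y^\top G^{-1}z-\pi\psi|=\Big|\int(g-\Pi g)(w-\Pi w)\,d\mu\Big|\lesssim k^{-\alpha-\beta}.
\]
Near the origin, expand $1/\E[e^{t^\top U}\mid S=s]=\sum_jc_{s,j}t^j$ over multi-indices $j$, with $|c_{s,j}|\le C^{j_1+\cdots+j_d}$. For a polynomial $f$, the finite sum $\T_sf=\sum_jc_{s,j}\partial^jf$ is a correction.

The entries of $b$ and $bb^\top$ have degree at most $2k$ and monomial coefficients at most $C^k$. Also $\E|W|^{2l}\le(Cl)^{2l}$ for $l\ge1$. Their corrections therefore have $L_2(P)$ norm at most $(C'k)^{2k}\le n^{1/5}$ for large $n$. The number of entries is polynomial in $k$, so the whole-sample estimates of $(G,y,z,\pi)$ have total root mean squared error at most $n^{-1/4}$. The eigenvalues of $G$ are bounded away from zero, and $|y|+|z|\lesssim1$. By Chebyshev's inequality, $\wh y^\top\wh G^{-1}\wh z/\wh\pi$ is defined and within $O(n^{-1/8})$ of $y^\top G^{-1}z/\pi$ with probability at least $1-n^{-1/4}$. Truncating it to $[-1,1]$, and setting it to zero when undefined, gives the upper bound.

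\emph{Lower bound.} Let $k=\lceil2\log n/\log\log n\rceil$, and fix an integer $q>\max(\alpha,\beta)+1$. With $P_k^{(q,q)}$ the Jacobi polynomial and $t=4x-2$, put
\[
\phi_k(x)=\sqrt k\,(1-t^2)^qP_k^{(q,q)}(t)\,I(|t|\le1).
\]
This function is orthogonal to all polynomials of degree less than $k$. We use the following facts, valid for each fixed integer $p\ge1$ (Szeg\H{o}, 1975, Rodrigues' formula and Theorem 7.32.2):
\begin{gather*}
\frac{d}{dt}\{(1-t^2)^pP_k^{(p,p)}(t)\}=-2(k+1)(1-t^2)^{p-1}P_{k+1}^{(p-1,p-1)}(t),\\
\sup_{|t|\le1}(1-t^2)^{p/2+1/4}|P_k^{(p,p)}(t)|\lesssim k^{-1/2}.
\end{gather*}
They give $\|\phi_k^{(j)}\|_\infty\lesssim k^j$ for $j\le q-1$. Darboux's asymptotic formula (Szeg\H{o}, 1975, Theorem 8.21.8) gives $\|\phi_k\|\gtrsim1$. Let $u(x)$ be $\phi_k(x_1)$ times a fixed nonzero smooth function of the other coordinates, chosen so that $u$ is supported in $\X'$ and $|u|\le1$.

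Let $s$ be the source with a normal error, and let $\varsigma^2$ be its variance. By the Cauchy--Schwarz inequality, adding an independent error cannot increase $\mathcal I_s$, so it suffices to consider the normal component. By Jensen's inequality, the convolution of $1_{[0,1]}$ with that component is at least a constant times the $N(1/2,\varsigma^2)$ density. The Hermite expansion then gives
\[
\mathcal I_s(u)\lesssim\sum_{j\ge k}\frac{\{\int\phi_k(x)(x-1/2)^j\,dx\}^2}{\varsigma^{2j}\,j!}\le(C/k)^k=o(1/n).
\]
Use the family of Appendix D with the single perturbation $u$, so that $u_\sigma=\sigma u$ and $u_\tau=\tau u$, and with $\epsilon_g=c_0k^{-\alpha}$ and $\epsilon_w=c_0k^{-\beta}$. If $s=0$, take $r^*=0$ and let $\mathcal S^*$ contain all trials. Otherwise take $r^*=1$ and $\mathcal S^*=\{s\}$. By the derivative bounds and (F1), the laws with $(\sigma,\tau)=(1,0)$ and $(1,1)$ belong to the model. Their values of $\psi$ differ by
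\[
\epsilon_g\epsilon_w\int\frac{u^2}{1+r^*\epsilon_wu}\gtrsim k^{-\alpha-\beta},
\]
whereas the relative entropy of the samples is $O\{n\mathcal I_s(u)\}=o(1)$. The testing argument of Appendix D completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22, 366--389.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Annals of Statistics} 35, 1907--1930.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.

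Canuto, C. and Quarteroni, A. (1982). Approximation results for orthogonal polynomials in Sobolev spaces. \emph{Mathematics of Computation} 38, 67--86.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Dahabreh, I. J., Robertson, S. E., Petito, L. C., Hern\'an, M. A., and Steingrimsson, J. A. (2023). Efficient and robust methods for causally interpretable meta-analysis: transporting inferences from multiple randomized trials to a target population. \emph{Biometrics} 79, 1057--1072.

Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.

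Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19, 1257--1272.

Kormos, M. and van der Vaart, A. (2026). Private rate-double-robust inference. arXiv:2606.20427.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lockwood, J. R. and McCaffrey, D. F. (2016). Matching and weighting with functions of error-prone covariates for causal inference. \emph{Journal of the American Statistical Association} 111, 1831--1839.

McCaffrey, D. F., Lockwood, J. R., and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. \emph{Biometrika} 100, 671--680.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

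Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. \emph{Biometrika} 77, 127--137.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edition. Cambridge University Press.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18, 4335--4358.

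Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

Zeng, Z., Kennedy, E. H., Bodnar, L. M., and Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.

\endgroup
\end{document}
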